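\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Proposition 1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\Sigma\Pi}

\title{A Short Universality Proof for a Neural Network \\
Invariant to the Action of Symmetry Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that the Sum-Product network of Kicki, Ozay and
Skrzypczy\'nski approximates every continuous function invariant to a
permutation group $G \leq S_n$, provided that it has at least as many latent
features as a generating set of polynomial invariants has elements. A dimension
count selects the features, and a least-degree argument shows that they
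distinguish all orbits. The classical universal approximation theorem then
finishes the proof, with no invariant approximation theorem and no propagation
of error bounds. The argument applies to every generating set and every
continuous non-polynomial activation.
\end{abstract}

\section{Introduction}

Many successful learning models have a symmetry of the data built into them.
Convolutional networks \cite{lecun} respect translations, while PointNet
\cite{pointnet} and Deep Sets \cite{deepsets} ignore the order of their inputs.
Often only some reorderings should be ignored. For instance, a list of vertices
describes the same polygon after a cyclic shift, but not after an arbitrary
shuffle. This leads to networks invariant to a subgroup $G \leq S_n$, and to
the question of whether they can approximate all continuous $G$-invariant
functions \cite{maron19,yarotsky}.

Kicki, Ozay and Skrzypczy\'nski \cite{kicki,kickilong} introduced such a
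network, based on a Sum-Product Layer. Their main theorem says that it is
universal when the number $n_{mid}$ of latent features is at least the size
$N_{inv}$ of a generating set of polynomial invariants. Their proof, the only
one known to us, starts from the invariant approximation theorem of Yarotsky
\cite[Proposition 2.3]{yarotsky}. It imitates each generator by one feature,
and then tracks the resulting errors through the network. The imitation step
requires each generator to be the sum of a single monomial over the group.

Another route to universality is to show that the features distinguish orbits,
so that the target is a continuous function of them. This idea appears in
\cite{deepsets,maron20}, and Dym and Gortler state it in general form
\cite[Proposition 1.3]{dym}. They also obtain $2D+1$ separating invariants on a
space of dimension $D$, using semi-algebraic geometry. However, that count does
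not yield the theorem of \cite{kicki}, because $N_{inv}$ can be as small as
$D$, as it is for $S_n$ acting on $\R^n$.

Our goal is to reach the threshold $N_{inv}$ by the second route, with
elementary means. The algebraic ingredients are classical: orbit sums span the
invariants of a permutation group \cite[Section 1.3]{thiery}, and the
invariants of a finite group separate its orbits \cite{dk}. Our least-degree
step adapts the usual proof of the graded Nakayama lemma (see \cite{dk} and
\cite[Lemma 1.1]{thiery}). We prove what we need of these facts in a few lines.
The contribution is their combination into a short and complete proof.

\section{The G-invariant Neural Network Architecture}

We recall the architecture of \cite{kicki}. An input is a matrix
$x \in \R^{n \times n_{in}}$ with rows $x_1,\dots,x_n$. For $g \in G \leq S_n$,
the matrix $gx$ has rows $x_{g(1)},\dots,x_{g(n)}$, and the \emph{orbit} of $x$
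is $\{gx : g \in G\}$. A function $f$ on a set
$V \subset \R^{n \times n_{in}}$ is \emph{$G$-invariant} if $f(x)=f(y)$
whenever $x,y \in V$ lie in the same orbit. The set $V$ need not be a union of
orbits.

Fix a continuous activation $\sigma:\R\to\R$ which is not a polynomial. By a
\emph{perceptron} from $\R^a$ to $\R^b$ we mean a map
\begin{equation}
\label{eq:mlp}
  z \mapsto \sum_{i=1}^{N} c_i\,\sigma(w_i \cdot z + h_i),
  \qquad N \in \mathbb{N}_+,\quad c_i \in \R^b,\quad w_i \in \R^a,\quad
  h_i \in \R .
\end{equation}
For a tuple $\Phi=(\phi_1,\dots,\phi_n)$ of maps
$\phi_j:\R^{n_{in}}\to\R^{n_{mid}}$, the Sum-Product Layer computes
\begin{equation}
\label{eq:sp}
  \SP_\Phi(x)=\sum_{g\in G}\prod_{j=1}^{n}\phi_j(x_{g(j)}),
\end{equation}
where vectors are multiplied coordinate by coordinate. This map is written
$\SP(f_{in}(x))$ in \cite{kicki}, and its coordinates are the \emph{features}.
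It is $G$-invariant, as acting on $x$ only reorders the summands. The whole
network is
\begin{equation}
\label{eq:net}
  \Gamma=f_{out}\circ\SP_\Phi,
\end{equation}
where $\phi_1,\dots,\phi_n$ and $f_{out}:\R^{n_{mid}}\to\R^{n_{out}}$ are
perceptrons.

An \emph{invariant} is a $G$-invariant real polynomial on
$\R^{n\times n_{in}}$. A set $\mathcal{F}$ of invariants is \emph{generating}
if every invariant is a polynomial in the elements of $\mathcal{F}$. We can now
state the main theorem of \cite{kicki}.\footnote{The statement in \cite{kicki}
leaves the continuity of $f$ and $\sigma$ implicit. Both are hypotheses of the
theorems used in its proof, and a uniform limit of continuous networks must be
continuous.} Its complete proof is in Section~\ref{sec:proof}.

\begin{proposition}
\label{prop:main}
Let $G\leq S_n$, let $\mathcal{F}$ be any generating set of $N_{inv}$
invariants, and let $n_{mid}\geq N_{inv}$. For every compact
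$V\subset\R^{n\times n_{in}}$, every continuous $G$-invariant
$f:V\to\R^{n_{out}}$ and every $\epsilon>0$, there is a network \eqref{eq:net}
with $\sup_V\|f-\Gamma\|<\epsilon$.
\end{proposition}

The proof uses \emph{orbit sums}, that is, polynomials
$\sum_{g\in G}\mu(gx)$ with $\mu$ a non-constant monomial in the entries of
$x$. A monomial is a product of one factor per row, so an orbit sum has exactly
the form of a feature. The generators serve only to bound the number of orbit
sums needed, and the network never has to approximate them.

\section{Comparative Analysis}

\subsection{Compared Proofs}

Table~\ref{tab:proofs} lists the ingredients of the two proofs. Yarotsky's
theorem, on which the earlier one rests, is itself proved in several stages.
One symmetrizes $V$, approximates $f$ by a polynomial, averages that polynomial
over $G$, rewrites it in the generators, and approximates the result by a
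perceptron. We replace these stages by an exact identity $f=\rho\circ Q$, where
$Q$ is a vector of orbit sums. We also fix $f_{out}$ before choosing $\Phi$, so
that a single passage to the limit replaces the error estimates.

\begin{table}[ht]
\caption{Ingredients of the proofs of Proposition~\ref{prop:main}.}
\label{tab:proofs}
\begin{center}
\begin{small}
\begin{tabular}{lcc}
\toprule
 & Kicki et al.\ \cite{kicki} & This paper\\
\midrule
Classical universal approximation & used & used\\
Invariant approximation theorem \cite{yarotsky} & used & not needed\\
Error bounds for products and for $f_{out}$ & used & not needed\\
Local Lipschitz continuity of $f_{out}$ & used & not needed\\
Reduction to $0\notin V$ & used & not needed\\
Sufficiency of $N_{inv}$ orbit sums & assumed & proved\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\subsection{Results for Arbitrary Generating Sets}

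The last row of Table~\ref{tab:proofs} matters, because a feature cannot always
imitate a given generator. Take $n=2$, $n_{in}=1$, the trivial group,
$V=[1,2]^2$ and $\mathcal{F}=\{x_1+x_2,\,x_1-x_2\}$. Every feature has the form
$F(x)=u(x_1)v(x_2)$, so every limit of features satisfies
\[
  F(1,1)\,F(2,2)=F(1,2)\,F(2,1).
\]
For the generator $x_1+x_2$, this would read $8=9$. To cover all generating
sets, the earlier proof would therefore need a further step that exchanges
$\mathcal{F}$ for at most $N_{inv}$ orbit sums. In our proof this choice is
already part of Lemma~\ref{lem:sep}, which here selects $x_1$ and $x_2$.

\section{Conclusion}

We have derived the universality of the Sum-Product network from one fact:
$N_{inv}$ orbit sums distinguish all orbits. The proof keeps the architecture
and the latent dimension of \cite{kicki}. It also shows that one vector $Q$ of
orbit sums, chosen independently of $f$, $V$ and $\epsilon$, represents every
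continuous $G$-invariant function on a compact set exactly, as $\rho\circ Q$
with $\rho$ continuous. Like the earlier proof, it gives no bound on the widths
of the perceptrons.

\begin{thebibliography}{99}

\bibitem{dk}
H.~Derksen and G.~Kemper.
\emph{Computational Invariant Theory}. Springer, second edition, 2015.

\bibitem{dym}
N.~Dym and S.~J. Gortler.
Low dimensional invariant embeddings for universal geometric learning.
arXiv:2205.02956, 2022.

\bibitem{kickilong}
P.~Kicki, M.~Ozay, and P.~Skrzypczy\'nski.
A computationally efficient neural network invariant to the action of symmetry
subgroups. arXiv:2002.07528, 2020.

\bibitem{kicki}
P.~Kicki, M.~Ozay, and P.~Skrzypczy\'nski.
A new neural network architecture invariant to the action of symmetry
subgroups. arXiv:2012.06452, 2020.

\bibitem{lecun}
Y.~LeCun, L.~Bottou, Y.~Bengio, and P.~Haffner.
Gradient-based learning applied to document recognition.
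\emph{Proceedings of the IEEE}, 86(11):2278--2324, 1998.

\bibitem{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can
approximate any function. \emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem{maron19}
H.~Maron, E.~Fetaya, N.~Segol, and Y.~Lipman.
On the universality of invariant networks. In \emph{ICML}, 2019.

\bibitem{maron20}
H.~Maron, O.~Litany, G.~Chechik, and E.~Fetaya.
On learning sets of symmetric elements. In \emph{ICML}, 2020.

\bibitem{pinkus}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{pointnet}
C.~R. Qi, H.~Su, K.~Mo, and L.~J. Guibas.
PointNet: Deep learning on point sets for 3D classification and segmentation.
In \emph{CVPR}, 2017.

\bibitem{thiery}
N.~M. Thi\'ery.
Algebraic invariants of graphs; a study based on computer exploration.
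\emph{SIGSAM Bulletin}, 34(3), 2000. arXiv:0812.3082.

\bibitem{yarotsky}
D.~Yarotsky.
Universal approximations of invariant maps by neural networks.
arXiv:1804.10306, 2018.

\bibitem{deepsets}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and
A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\newpage
\section{Supplementary Material}

\subsection{Proposition 1 and its Proof}
\label{sec:proof}

\begin{restated}
Let $G\leq S_n$, let $\mathcal{F}$ be any generating set of $N_{inv}$
invariants, and let $n_{mid}\geq N_{inv}$. For every compact
$V\subset\R^{n\times n_{in}}$, every continuous $G$-invariant
$f:V\to\R^{n_{out}}$ and every $\epsilon>0$, there is a network \eqref{eq:net}
with $\sup_V\|f-\Gamma\|<\epsilon$.
\end{restated}

We quote one theorem, in which no group appears.\footnote{It is usually stated
for scalar functions defined on all of $\R^a$. For the present form, extend
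each coordinate from $K$ by Tietze's theorem and approximate it separately.}

\begin{theorem}[{\cite{leshno}, \cite[Theorem 3.1]{pinkus}}]
\label{thm:uat}
If $\sigma$ is continuous and not a polynomial, and $K\subset\R^a$ is compact,
then every continuous map $K\to\R^b$ is a uniform limit of perceptrons
\eqref{eq:mlp}.
\end{theorem}

\begin{lemma}
\label{lem:sep}
If $n_{mid}\geq N_{inv}$, there is a tuple $\Psi=(\psi_1,\dots,\psi_n)$ of maps
$\R^{n_{in}}\to\R^{n_{mid}}$ with monomial coordinates such that $Q=\SP_\Psi$
takes different values on different orbits.
\end{lemma}

\begin{proof}
Let $I$ be the space of invariants vanishing at $0$, and let $I^2$ be the span
of the products of two elements of $I$. Orbit sums are homogeneous of positive
degree. They span $I$, since $p(x)=|G|^{-1}\sum_{g\in G}p(gx)$ for $p\in I$.

After subtracting constants, we may assume $\mathcal{F}\subset I$. Each
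$p\in I$ is then a polynomial in the generators with no constant term, and its
nonlinear terms lie in $I^2$. Hence $\dim I/I^2\leq N_{inv}\leq n_{mid}$, and
we can choose orbit sums $q_1,\dots,q_{n_{mid}}$, with repetitions allowed,
that span $I/I^2$. Factor the monomial defining $q_i$ by rows as
$\prod_j\psi_{j,i}(x_j)$, and put $\psi_j=(\psi_{j,i})_i$. By \eqref{eq:sp},
$Q=(q_1,\dots,q_{n_{mid}})$.

Let $x$ and $y$ lie in different orbits. As $G$ acts by Euclidean isometries,
$z\mapsto\prod_{g\in G}\|z-gx\|^2$ is an invariant. It vanishes at $x$ but not
at $y$, so some orbit sum $p$ has $p(x)\neq p(y)$. Take such a $p$ of least
degree, and write
\begin{equation}
\label{eq:decomp}
  p=\sum_i a_i\,q_i+\sum_l b_l\,u_l v_l
\end{equation}
with real $a_i,b_l$ and orbit sums $u_l,v_l$. Every term is homogeneous, so we
may discard those whose degree differs from $\deg p$. The remaining $u_l,v_l$
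have smaller degree than $p$, so each takes the same value at $x$ and at $y$.
By \eqref{eq:decomp}, some $q_i$ does not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\Psi$ and $Q$ from Lemma~\ref{lem:sep}. For $x\in V$, the value $Q(x)$
determines the orbit of $x$, and hence $f(x)$. Thus $f=\rho\circ Q$ for a map
$\rho$ on the compact set $Q(V)$. This map is continuous, because
$\rho^{-1}(C)=Q(f^{-1}(C))$ is compact for every closed $C$. Applying
Theorem~\ref{thm:uat} to $\rho$, fix a perceptron $f_{out}$ with
\begin{equation}
\label{eq:outer}
  \sup_V\|f-f_{out}\circ Q\|<\epsilon .
\end{equation}

Theorem~\ref{thm:uat} also gives perceptrons $\phi_j^{t}$ which, as
$t\to\infty$, converge to $\psi_j$ uniformly on the compact set of all rows of
matrices in $V$. Finite sums and products preserve uniform convergence of
bounded functions, so $\SP_{\Phi^{t}}\to Q$ uniformly on $V$. All these maps
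send $V$ into one closed ball, on which $f_{out}$ is uniformly continuous.
Therefore the networks $\Gamma^{t}=f_{out}\circ\SP_{\Phi^{t}}$ converge to
$f_{out}\circ Q$ uniformly on $V$, and \eqref{eq:outer} gives
$\sup_V\|f-\Gamma^{t}\|<\epsilon$ for large $t$.
\end{proof}

\end{document}
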